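# Arbitrarily weak anticipation can destroy consensus in the nonlinear model with reaction delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the first-order consensus model with reaction delay $\tau$ and anticipation level $\lambda$ on a connected, symmetric, normalized network. The weights depend on the anticipated opinions through a continuous influence function with values in $(0,1]$, not assumed monotone. Without anticipation, consensus is reached whenever $\tau<\pi/4$. We show that this guarantee is lost under arbitrarily weak anticipation. For two agents, the supremum of the delays that ensure consensus for all influence functions is $\pi/4$ at $\lambda=0$, but $\frac34(1+\lambda)+O(\lambda^2)$ for small $\lambda>0$. For $3/4<\tau<\pi/4$ and each small $\lambda>0$ we construct a smooth non-monotone influence function for which two agents on the line fall into a periodic oscillation from an open set of initial data. The interaction has Lipschitz constant of order $1/\lambda$, the least possible order. For general networks and $0<2\lambda\tau<1$, one explicit analytic influence function admits an exponentially diverging solution exactly when the linear model has an unbounded solution for some time-dependent attenuation of the links. The proofs rest on an explicit construction and a shadowing argument.

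**MR Subject Classification:** 34K40, 34K20, 34K13, 93D10, 91D30.

## 1 Introduction

We study $N\ge2$ agents with opinions $x_i(t)\in\mathbb R^d$, $i\in[N]:=\{1,\dots,N\}$, who react to each other after a delay $\tau>0$ and try to make up for it by extrapolation. In the model of Haskovec [4],

$$\dot x_i(t)=\sum_{j=1}^N\psi_{ij}(t)\bigl(y_j(t-\tau)-y_i(t-\tau)\bigr),\qquad y_i:=x_i+\lambda\tau\dot x_i, \tag{1}$$

where $\lambda\ge0$ is the level of anticipation. We take weights of Hegselmann–Krause type [5], evaluated at the opinions that the agents perceive:

$$\psi_{ij}(t)=a_{ij}\,\psi\bigl(|y_j(t-\tau)-y_i(t-\tau)|\bigr). \tag{2}$$

Here $(a_{ij})$ is a fixed symmetric network and $\psi$ is the influence function. Interactions are likewise evaluated at anticipated positions in the undelayed model of Shu and Tadmor [13]. Initial data belong to $C^1([-\tau,0])$. The method of steps gives a unique global solution, whose derivative may jump at multiples of $\tau$.

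For constant, symmetric, irreducible, bi-stochastic weights, [4] proves consensus when $(1+\lambda)\tau<1/2$. It regards this system as the linearization of a nonlinear one, and finds numerically for two agents that moderate anticipation increases the tolerable delay. This raises two questions. How far can the delay bound be pushed for the nonlinear system? And does a small amount of anticipation always help, or at least do no harm?

Constant weights are well understood. For $\lambda=0$ the threshold is $\pi/4$ in our normalization [8], and Ma et al. [6] study the delay margins of proportional-derivative protocols, of which (1) is an instance. For nonlinear weights without anticipation, Continelli, Haskovec and Pignotti [3] prove consensus for small reaction and transmission delays. Popov's method, developed for delay equations in [9] and for networks in [10], reaches the full value $\pi/4$ in (1)–(2) when $\lambda=0$; see Proposition 1.

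A smaller constant governs equations with time-dependent coefficients. It is the $3/2$ of Myshkis [7] and Yorke [14], which reads $3/4$ in our normalization. That theory is applied to two agents with variable delay in [2]. We know of no earlier work on global consensus in (1)–(2) with $\lambda>0$.

Our purpose is to show that *any* positive anticipation moves the autonomous nonlinear model from the first regime into the second. The reason is that a small, rapid ripple in $\dot x$ can turn the perceived opinion $y$ into a staircase while hardly changing $x$. If $\psi$ varies on a fine scale, the position of the steps selects the weight. An autonomous system can therefore imitate a prescribed time dependence. For two agents this makes the delay threshold jump from $\pi/4$ to $3/4$ at $\lambda=0$. All our examples use non-monotone influence functions, and we make no claim of failure for monotone ones.

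Two ingredients of the first example come from earlier work. Feedback that is constant on intervals is a standard way to erase the memory of a delay equation; see, e.g., [1]. Fitting a nonlinearity to a prescribed periodic signal is used for discrete-time Lur'e systems in [12].

Section 2 states the results, and Section 3 introduces the two-agent equation. Section 4 constructs the periodic oscillation and Section 5 the diverging solutions on general networks. Section 6 proves the convergence results that make the examples sharp.

## 2 Assumptions and main results

Throughout, $(a_{ij})$ is nonnegative, symmetric and irreducible, and the eigenvalues of its Laplacian are at most $2$:

$$\sum_{i<j}a_{ij}|z_i-z_j|^2\le2\sum_i|z_i|^2\qquad\text{for all }z. \tag{3}$$

This holds for the bi-stochastic weights of [4], and for the complete network $a_{ij}=2/N$. By *two agents* we mean $N=2$, $a_{12}=1$.

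An *influence function* is a continuous map $\psi:[0,\infty)\to(0,1]$. Its *steepness* $\Lambda\in(0,\infty]$ is the Lipschitz constant of $r\mapsto r\psi(r)$. Put $d_x(t):=\max_{i,j}|x_i(t)-x_j(t)|$. A solution *reaches consensus* if $d_x(t)\to0$, and *diverges exponentially* if $\limsup_{t\to\infty}t^{-1}\log d_x(t)>0$.

Our point of comparison is the following application of Popov's method.

**Proposition 1.** *Suppose that either $\lambda=0$ and $\tau<\pi/4$, or $0<\lambda\le4/\pi^2$ and $(1+\lambda\Lambda)\tau<\pi/4$. Then every solution of (1)–(2) reaches consensus.*

### 2.1 Oscillations caused by anticipation

**Theorem 1.** *Consider two agents in dimension $d=1$. Let $3/4<\tau\le1$ and $0<\lambda\le\frac14(\tau-\frac34)$. There is an influence function $\psi\in C^\infty$, equal to $1$ near $0$ and of steepness at most $C(\tau)/\lambda$, and a nonconstant smooth periodic function $P$ with the following property. If the initial datum of $x:=x_1-x_2$ satisfies*

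$$x(0)>2,\qquad x+\lambda\tau\dot x>1\ \text{ on }[-\tau,0],$$

*then $x$ coincides with a translate of $P$ for all large times.*

These data form an open subset of $C^1$, which contains all pairs at rest with $x_1-x_2>2$. When $\tau<\pi/4$, Proposition 1 adds three facts:

- With the same $\psi$ and $\tau$ but no anticipation, every solution reaches consensus.
- For small $\lambda$, every solution of the linearized system reaches consensus.
- Any influence function for which consensus fails has $\Lambda\ge(\frac{\pi}{4\tau}-1)/\lambda$. Thus the order of the steepness in Theorem 1 is optimal.

### 2.2 General networks

We compare (2) with the time-dependent weights

$$\psi_{ij}(t)=a_{ij}w_{ij}(t),\qquad w_{ij}=w_{ji}:[0,\infty)\to[0,1]\ \text{ Borel measurable}, \tag{4}$$

and introduce the analytic influence function

$$\psi_*(r):=\cos^2(\exp r)+\exp(-r)\sin^2(\exp r).$$

**Theorem 2.** *Fix the network and parameters with $0<2\lambda\tau<1$. The following are equivalent.*

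1. *For all weights (4), all solutions of (1) are bounded.*
2. *For every influence function, all solutions of (1)–(2) are bounded.*
3. *For $\psi=\psi_*$, no solution of (1)–(2) diverges exponentially.*

So, as far as boundedness is concerned, neither autonomy nor the gradient structure of (2) improves on what holds for arbitrary time dependence. The same function $\psi_*$ is a worst case for all networks and all these parameters.

**Corollary 1.** *Let $N\ge2$, $a_{ij}=2/N$, $\psi=\psi_*$ and $3/4<\tau<\pi/4$. For $\lambda=0$, every solution of (1)–(2) reaches consensus. For every $0<\lambda\le1-\frac{3}{4\tau}$, some solution diverges exponentially.*

These diverging solutions come from specially constructed $C^1$ data. We do not claim that such data form an open set.

### 2.3 The size of the jump

Let $\tau_*(\lambda)$ be the supremum of the delays for which two agents reach consensus for every influence function and every initial datum. These delays form an interval. Indeed, rescaling time turns the system with delay $\tau'<\tau$ and function $\psi$ into the system with delay $\tau$, function $(\tau'/\tau)\psi$ and the same $\lambda$.

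**Theorem 3.** *In every dimension $d$ we have $\tau_*(0)=\pi/4$, whereas*

$$\frac34(1+\lambda)-25\lambda^2\le\tau_*(\lambda)\le\frac{3}{4(1-\lambda)}\qquad\text{for }0<\lambda\le\frac1{50}.$$

In particular $\tau_*(0+)=3/4<\tau_*(0)$, and the constant $3/4$ in Theorem 1 cannot be lowered.

## 3 The model case of two agents

Put $x=x_1-x_2$, use $2t$ as the new time, and set

$$h:=2\tau,\qquad b:=2\lambda\tau,\qquad f(z):=\psi(|z|)z.$$

Then (1)–(2) becomes

$$\dot x(t)=-f(y(t-h)),\qquad y=x+b\dot x, \tag{5}$$

while the weights (4) give

$$\dot x(t)=-w(t)\,y(t-h),\qquad 0\le w\le1. \tag{6}$$

Myshkis' example adapts to (6) as follows. Let $0\le b<1\le h$, start from the constant datum $1$, and take $w=1$ on $[0,h+1-b]$. On $(0,h)$ we have $x=1-t$ and $y=1-b-t$. Therefore

$$x(h+1-b)=-\rho,\qquad \rho:=h-1+\tfrac12(1-b)^2. \tag{7}$$

Now take $w=0$ for a time $h$, so that the history is constant again, and repeat. The solution is unbounded if $\rho>1$. Since $\rho=h-b-\frac12+\frac12b^2$, we conclude that

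$$\text{(6) has an unbounded solution if }(1-\lambda)\tau\ge\tfrac34\text{ and }0<2\lambda\tau<1. \tag{8}$$

In this example the interaction is switched on when $y$ approaches zero and off when it moves away. The next section achieves the same with a weight depending only on $|y|$.

## 4 A periodic oscillation – proof of Theorem 1

The hypotheses give $3/2<h\le2$ and $0<b\le\frac14(h-\frac32)$, so that

$$\rho-b\ge1+\tfrac12\left(h-\tfrac32\right). \tag{9}$$

We fix a small $\varepsilon>0$ depending only on $h$. In this section the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $b$.

**The staircase.** Let $\Delta:=\varepsilon b/2$, and let the *levels* $r_k$ be the multiples of $\Delta$ in $[3\varepsilon,1-4\varepsilon]$. There are at most $1/\Delta$ of them. Choose a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$, with $\chi(s)=1$ for $|s|\le(1-\varepsilon)/2$. The map

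$$\mathcal R(r):=r-\sum_k(r-r_k)\,\chi\Bigl(\frac{r-r_k}{\Delta}\Bigr)$$

satisfies $|\mathcal R(r)-r|\le\Delta/2$, and $\mathcal R(r)=r_k$ whenever $|r-r_k|\le(1-\varepsilon)\Delta/2$.

Let $u_0$ be smooth and nondecreasing, equal to $\varepsilon$ for $s\le0$ and to $1-4\varepsilon$ for $s\ge\varepsilon$. Put

$$x_0(s):=1-\varepsilon h+\varepsilon b-\int_0^su_0,\qquad y_0:=x_0-bu_0.$$

For $s\le0$ we have $y_0\ge1-2\varepsilon$, hence $\mathcal R(y_0)=y_0$. Define the smooth functions $z$ and $u$ by

$$b\dot z+z=\mathcal R(y_0)-y_0,\qquad z=0\text{ for }s\le0,\qquad u:=u_0-\dot z. \tag{10}$$

Then $|z|\le\Delta/2$ and $|\dot z|\le\Delta/b=\varepsilon/2$. It follows that $\varepsilon/2\le u\le1-3\varepsilon$. Differentiating (10) gives $|\dot u|\le C(\varepsilon)/b$.

**The influence function.** Let $f_0$ be smooth, with $f_0(r)=r$ near $0$, $f_0(r)=\varepsilon$ for $r\ge2\varepsilon$, and $0<f_0(r)\le\min\{r,\varepsilon\}$ for $r>0$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. For $r\ge0$ set

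$$f(r):=f_0(r)+\sum_k(r_k-2\varepsilon)\,\chi\Bigl(\frac{r-r_k}{\varepsilon^2\Delta}\Bigr)+\bigl[\varphi\cdot(u-\varepsilon)\bigr]\Bigl(\frac{1-r}{\varepsilon}\Bigr),$$

and extend $f$ to an odd function. The second term is supported in intervals of length $\varepsilon^2\Delta$ around the levels, which we call *spikes*. The third is supported in $W:=[1-3\varepsilon,1]$, which is disjoint from the spikes.

Thus $0<f(r)\le\min\{r,1\}$ for $r>0$, and $f(r)\le\varepsilon$ outside $W$ and the spikes. Moreover,

$$f(r)=\varepsilon\ \ (r\ge1),\qquad f(1-\varepsilon s)=u(s)\ \ (0\le s\le h),\qquad f(r_k)=r_k-\varepsilon. \tag{11}$$

So $\psi(r):=f(r)/r$ is a smooth influence function, equal to $1$ near $0$, of steepness at most $C(\varepsilon)/b\le C(\tau)/\lambda$.

**Lemma 1.** *Let $x$ solve (5), with $y\ge1$ on $[-h,0]$ and $x(0)=1+\varepsilon b$. Then $x|_{[0,\infty)}$ is smooth and is determined by these two conditions. If $\varepsilon$ is small enough in terms of $h$, then $y<-1$ on $[3h,4h]$ and $x(4h)<-1-\varepsilon b$.*

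*Proof.* On $(0,h]$ we have $\dot x=-\varepsilon$ and $y(t)=1-\varepsilon t$. By (11), $\dot x(h+s)=-u(s)$ for $s\in[0,h]$. Hence $\dot x(t)=-u(t-h)$ on all of $(0,2h]$, and the first assertion follows by the method of steps. By (10),

$$x(h+s)=x_0(s)+z(s),\qquad y(h+s)=\mathcal R(y_0(s)),\qquad x(2h)=1-h+O(\varepsilon).$$

We next follow the solution on $[2h,3h]$. On $[\varepsilon,h]$, the function $y_0$ is affine with slope $-(1-4\varepsilon)$, and $y_0(s)=1-b-s+O(\varepsilon)$. Define

$$J_k:=\{s\in[\varepsilon,h]:|y_0(s)-r_k|\le(1-\varepsilon)\Delta/2\},$$

$$J_-:=\{s\in[\varepsilon,h]:y_0(s)\le0,\ |y_0(s)|\text{ lies neither in }W\text{ nor in a spike}\}.$$

Their union $J$ covers $[0,h]$ up to measure $O(\varepsilon)$. On $J_k$ we have $\dot x(2h+s)=-(r_k-\varepsilon)$, and on $J_-$ we have $|\dot x(2h+s)|\le\varepsilon$. With $\ell(s):=(1-b-s)_+$, this gives $\dot x(2h+s)=-\ell(s)+O(\varepsilon)$ on $J$. Since $|\dot x|\le1$ for all positive times,

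$$x(2h+s)=-\rho+\tfrac12\ell(s)^2+O(\varepsilon)\quad\text{on }[0,h], \tag{12}$$

$$y(2h+s)=-\rho+\tfrac12\ell(s)^2-b\,\ell(s)+O(\varepsilon)\quad\text{on }J. \tag{13}$$

The main term in (13) is at most $1-h$, so $y(2h+s)<0$ on $J$.

We claim that $|y(2h+s)|$ lies in $W$ or in a spike only for a set of $s\in[0,h]$ of measure $O(\sqrt\varepsilon)$. It suffices to consider $s\in J$.

If $|y|\in W$, the main term in (13) equals $-1+O(\varepsilon)$. By (9), this is impossible where $\ell=0$. Where $\ell>0$, the main term is a quadratic polynomial in $s$ with leading coefficient $1/2$, so it happens on a set of measure $O(\sqrt\varepsilon)$.

On $J_-$ we have $y=-\rho+O(\varepsilon)<-1$, so no spike is met. Each $J_k$ is an interval of length at most $2\Delta$, on which $y(2h+\cdot)$ is affine with slope of modulus in $[2\varepsilon,1]$. There $|y|$ meets at most three spikes, and stays in each for a time at most $\varepsilon\Delta/2$. The sum over $k$ is $O(\varepsilon)$, which proves the claim.

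Consequently $\int_{3h}^{4h}|\dot x|=O(\sqrt\varepsilon)$. By (12), on $[3h,4h]$ we have

$$x=-\rho+O(\sqrt\varepsilon),\qquad y\le-\rho+b+O(\sqrt\varepsilon).$$

The conclusion follows from (9). ∎

*Proof of Theorem 1.* For the stated data, $\dot x=-\varepsilon$ until $x$ reaches $1+\varepsilon b$, and $y\ge1$ up to that moment. Take it as time $0$ and apply Lemma 1. After time $4h$ we have $\dot x=\varepsilon$ until the time $T$ at which $x(T)=-1-\varepsilon b$, and $y\le-1$ on $[T-h,T]$.

Since $f$ is odd, $-x(T+\cdot)$ also satisfies the hypotheses of Lemma 1. Hence $x(T+t)=-x(t)$ for all $t\ge0$. This function is smooth, periodic, nonconstant and independent of the initial datum. ∎

## 5 Divergence on general networks – proof of Theorem 2

The implication 1⇒2 holds because the weights (2) have the form (4) along any solution, and 2⇒3 is trivial. We assume that statement 1 fails and construct an exponentially diverging solution for $\psi_*$. We may take $d=1$, since the linear system acts on each coordinate separately and a solution on a line is a solution in $\mathbb R^d$.

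Let $\beta:=\lambda\tau\in(0,\frac12)$ and $H:=\{z\in\mathbb R^N:\sum_iz_i=0\}$. The mean opinion is constant for $t\ge0$, and the projection of a solution onto $H$ is a solution. We therefore work in $H$.

Let $E$ be the set of edges $e=\{i,j\}$, $i<j$, with $a_e:=a_{ij}>0$. Define $g_e\in H$ by $g_e\cdot z=z_i-z_j$, and write $z_e:=g_e\cdot z$. For $w\in[0,1]^E$ put

$$L_w:=\sum_ea_ew_e\,g_eg_e^{\mathsf T},\qquad F(z):=-\sum_ea_e\psi_*(|z_e|)\,z_e\,g_e.$$

By (3), $\|L_w\|\le2$ and $|F(z)|\le2|z|$. The nonlinear system is $\dot x(t)=F(y(t-\tau))$. The linear one is

$$\dot x(t)=-L_{w(t)}y(t-\tau),\qquad y(t)=x(t)-\beta L_{w(t)}y(t-\tau), \tag{14}$$

where the first equation holds almost everywhere and the second defines $y(t)$ for every $t\ge0$.

The *state* of (14) at time $t$ is the pair $\bigl(x(t),y(t+\cdot)|_{[-\tau,0)}\bigr)$. It lies in the Banach space $\mathcal B$ of pairs formed by a vector of $H$ and a bounded Borel function with values in $H$. A state is *constant* if both entries equal the same vector. Taking $w=0$ for a time $\tau$ makes the state constant without changing $x$.

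Let $\mathcal S$ be the set of linear maps $z\mapsto x(T)$ on $H$, where $x$ solves (14) from the constant state $z$, and $w$ and $T\ge0$ are arbitrary. By the last remark, $\mathcal S$ is a semigroup.

**Lemma 2.** *If statement 1 fails, some $M\in\mathcal S$ has spectral radius greater than $1$.*

*Proof.* We use a classical trace argument; cf. [11]. The linear span of $\mathcal S$ is an algebra. It contains $I$ and $I-\tau a_eg_eg_e^{\mathsf T}$, hence every $g_eg_e^{\mathsf T}$. Multiplying these along chains of adjacent edges gives a nonzero multiple of $g_eg_{e'}^{\mathsf T}$ for any $e,e'$. Therefore $\mathcal S$ contains a basis $(M_k)$ of $\operatorname{End}(H)$.

Suppose that all spectral radii are at most $1$. Then $|\operatorname{tr}(MM_k)|\le N$ for all $M\in\mathcal S$ and all $k$, so $\mathcal S$ is bounded.

Let $x$ be any solution of (14). Put $v=\dot x$ on $[0,\tau)$ and $v(t)=-\beta L_{w(t)}v(t-\tau)$ for $t\ge\tau$. Since $2\beta<1$, we have $v\in L^1(0,\infty)$. Let $\Pi(\cdot,s)$ be the matrix function that equals $I$ on $[s,s+\tau]$ and solves (14) afterwards. Its values lie in $\mathcal S$, so

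$$X(t):=\Pi(t,0)x(0)+\int_0^t\Pi(t,s)v(s)\,ds$$

is bounded. It equals $x$ on $[0,\tau]$. For almost all $t>\tau$, differentiation gives

$$(\dot X-v)(t)=-L_{w(t)}\bigl[X+\beta(\dot X-v)\bigr](t-\tau).$$

The terms with $v$ cancel, so $X$ solves the same equation as $x$. Hence $x=X$ is bounded, and statement 1 holds. ∎

Next we produce a growing solution of (14) whose perceived opinions stay apart on every edge. Jumps of $y$ make this possible.

**Lemma 3.** *There are constants $\kappa,\alpha,c,C>0$, Borel weights $w:[0,\infty)\to[\kappa,1-\kappa]^E$, a solution $(\bar x,\bar y)$ of (14) with $\bar x$ locally Lipschitz and $\bar y=\bar x+\beta\dot{\bar x}$ a.e. on $[-\tau,\infty)$, and a nondecreasing step function $A$ such that, for all $t\ge-\tau$,*

$$A(t)\ge\exp(\alpha t),\quad A(t+\tau)\le CA(t),\quad |\bar x(t)|+|\bar y(t)|\le CA(t),\quad \min_e|\bar y_e(t)|\ge cA(t).$$

*Moreover, $\limsup_{t\to\infty}|\bar x(t)|/A(t)\ge c$.*

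*Proof.* **Step 1: growth survives small changes of the weights.** Realize the map $M$ of Lemma 2 by weights $w^0$ on $[0,T)$ that vanish on $[T-\tau,T)$, and extend them periodically. The time-$T$ map $U$ on $\mathcal B$ takes values in the constant states and acts on them as $M$. So it has finite rank and spectral radius greater than $1$.

Choose $r>1$ below this radius and different from the moduli of all eigenvalues. There are an invariant splitting $\mathcal B=\mathcal B_+\oplus\mathcal B_-$ with $\mathcal B_+\ne0$, an equivalent norm $\|\phi\|=\max\{\|\phi_+\|,\|\phi_-\|\}$, and numbers $r_-<r<r_+$ such that

$$\|U\phi_+\|\ge r_+\|\phi_+\|,\qquad\|U\phi_-\|\le r_-\|\phi_-\|.$$

Every operator close enough to $U$ preserves the cone $\|\phi_-\|\le\|\phi_+\|$ and multiplies the norms of its elements by at least $r$. By the method of steps, the time-$T$ map depends continuously, in operator norm, on the weights in the supremum norm.

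Fix a small $\kappa$ and a nonzero initial state in $\mathcal B_+$. For any weights with $|w_e-w_e^0|\le2\kappa$, let $\phi_n$ be the state at time $nT$, and put $A(t):=\|\phi_{\lfloor t/T\rfloor}\|$. Then, with constants independent of $w$,

$$rA(t)\le A(t+T)\le CA(t),\qquad |x|+|y|+|\dot x|\le CA.$$

The state $U\phi_{n-1}$ is constant and has norm at least $\|\phi_{n-1}\|$. Its distance from $\phi_n$ is a small multiple of $\|\phi_{n-1}\|$ when $\kappa$ is small. Hence

$$|x(nT)|\ge cA(nT),\qquad|y(t)|\ge cA(t)\ \text{ for }t\in[nT-\tau,nT),\qquad n\ge1. \tag{15}$$

**Step 2: choice of the weights.** Let $m:=|E|$ and $\gamma:=\beta\kappa\min_ea_e/(2m)\le1$. Write $e'\sim e$ if the edges share a vertex, allowing $e'=e$. We use weights

$$w_e=(1-3\kappa)w^0_e+\kappa+\kappa\omega_e,\qquad\omega\in\{0,\tfrac1m,\dots,1\}^E.$$

They lie in $[\kappa,1-\kappa]$ and within $2\kappa$ of $w^0_e$. We claim that, given $x',y'\in H$ and the value of $w^0$, some $\omega$ satisfies

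$$|(x'-\beta L_wy')_e|\ge\gamma\max_{e'\sim e}|y'_{e'}|\qquad\text{for all }e. \tag{16}$$

Fix $e$ and an edge $e'$ attaining the maximum. The quantity $(x'-\beta L_wy')_e$ is affine in $\omega_{e'}$, and a change of $\omega_{e'}$ by $1/m$ changes it by at least $2\gamma|y'_{e'}|$. So (16) fails at $e$ for at most a fraction $1/(m+1)$ of all $\omega$. As there are $m$ edges, the claim follows.

Let $0<\eta\le\tau$. Successively on the intervals $[k\eta,(k+1)\eta)$, let $\omega(t)$ be the first choice, in a fixed ordering, that satisfies (16) with $x'=x(k\eta)$ and $y'=y(t-\tau)$. This defines Borel weights, and

$$|y_e(t)|\ge\gamma\max_{e'\sim e}|y_{e'}(t-\tau)|-C\eta A(t).$$

For large $t$ there is an integer $j\in[m,m+T/\tau+1]$ such that $t-j\tau$ lies in one of the intervals in (15). Any two edges are joined by a chain of exactly $j$ relations $\sim$. Iterating, we obtain

$$|y_e(t)|\ge\gamma^j\max_{e'\in E}|y_{e'}(t-j\tau)|-Cj\eta A(t).$$

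By (15) and connectedness, the first term is at least a constant times $A(t)$. All constants are independent of $\eta$. For small $\eta$ we thus have $|y_e(t)|\ge cA(t)$ for all $e$ and all large $t$, with a new $c>0$. Shifting the time origin, and multiplying the solution and $A$ by a common constant, finishes the proof. ∎

With the constants of Lemma 3, consider the compact set

$$\mathcal K:=\{(\zeta,w)\in H\times[\kappa,1-\kappa]^E:\ |\zeta|\le C,\ \min_e|\zeta_e|\ge c\}.$$

The next lemma says that, at large scales, $F$ has strongly contracting right inverses near every prescribed configuration and weight. We write $B(z,r)$ for closed balls in $H$.

**Lemma 4.** *There is $\varrho>0$ with the following property. For every $\delta>0$ there are a finite Borel partition $\{\mathcal K_l\}$ of $\mathcal K$, a number $R_0$, and $\delta$-Lipschitz maps $\sigma_{l,R}$, $R\ge R_0$, from closed balls of $H$ into $H$, with $F\circ\sigma_{l,R}=\mathrm{id}$. For each $(\zeta,w)\in\mathcal K_l$, the domain of $\sigma_{l,R}$ contains $B(-RL_w\zeta,\varrho R)$ and its range lies in $B(R\zeta,\delta R)$.*

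*Proof.* First fix $w\in[\kappa,1-\kappa]^E$ and $\zeta\in H$ whose edge lengths $r_e:=|\zeta_e|$ are distinct and at least $c/2$. All limits below are for $R\to\infty$.

There is $s=s(R)$ with $s-R\to0$ and

$$\cos^2(\exp(sr_e))\to w_e\qquad\text{for all }e. \tag{17}$$

To find it, start from $s=R$ and run through the edges in order of increasing length, each time increasing $s$ until $\cos^2(\exp(sr_e))=w_e$. This increment is $O(\exp(-Rr_e))$, so it changes $\exp(sr_{e'})$ by $o(1)$ for every shorter edge $e'$.

Let $\mathcal T$ be a spanning tree of maximal total length. Every edge outside $\mathcal T$ is shorter than all edges on the tree path joining its ends. Let $Q$ be the set of $p\in\mathbb R^E$ with $|p_e-w_e|\le\kappa/2$ on $\mathcal T$ and $p_e=w_e$ elsewhere. Since $(g_e)_{e\in\mathcal T}$ is a basis of $H$, we may define $\xi_R:Q\to H$ by

$$(\xi_R(p))_e:=\operatorname{sign}(\zeta_e)\log\Bigl(\pi\bigl\lfloor\exp(sr_e)/\pi\bigr\rfloor+\arccos\sqrt{p_e}\Bigr),\qquad e\in\mathcal T.$$

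For $e\in\mathcal T$ we have, in $C^1(Q)$,

$$(\xi_R)_e-s\zeta_e=O(\exp(-sr_e)),\qquad\psi_*(|(\xi_R)_e|)\to p_e.$$

For $e\notin\mathcal T$, summation along the tree path gives $(\xi_R)_e-s\zeta_e=o(\exp(-sr_e))$ in $C^1(Q)$. Thus $\exp|(\xi_R)_e|-\exp(sr_e)\to0$ in $C^1(Q)$, and (17) yields $\psi_*(|(\xi_R)_e|)\to w_e=p_e$. Altogether,

$$R^{-1}\xi_R(p)\to\zeta,\qquad R^{-1}F(\xi_R(p))\to-L_p\zeta\qquad\text{in }C^1(Q).$$

The map $p\mapsto-L_p\zeta$ is an affine isomorphism in the tree coordinates. The image of $Q$ contains $B(-L_w\zeta,3\varrho)$, where $\varrho>0$ depends only on the network, $c$ and $\kappa$. Using $-L_p\zeta$ as the variable, we obtain maps $\Xi_R$ on this ball with

$$\Xi_R\to\zeta,\qquad\Gamma_R:=R^{-1}F(R\,\Xi_R)\to\mathrm{id}\qquad\text{in }C^1.$$

For large $R$, the contraction principle gives a $2$-Lipschitz right inverse $\Gamma_R^{-1}$ on $B(-L_w\zeta,2\varrho)$. Then

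$$\sigma_R(u):=R\,\Xi_R\bigl(\Gamma_R^{-1}(u/R)\bigr)$$

is a right inverse of $F$ on $B(-RL_w\zeta,2\varrho R)$. For large $R$ it is $\delta$-Lipschitz, with range in $B(R\zeta,\delta R/2)$.

This map serves every pair $(\zeta',w')$ with $|\zeta'-\zeta|<\delta/2$ and $|L_{w'}\zeta'-L_w\zeta|<\varrho$. Vectors with distinct edge lengths are dense in $H$, so these open sets cover $\mathcal K$. A finite subcover gives the partition. ∎

We now shadow $\bar x$. As in the usual shadowing argument for expanding maps, we iterate the right inverses backwards in time. This is done outside a small set of times, which leaves room to make $y$ continuous.

*Proof of Theorem 2.* Let $\delta\in(0,1)$ be small. The constants $C_1,C_2$ below do not depend on it. Multiplying $\bar x$, $\bar y$ and $A$ by a common factor, we may assume $A\ge R_0$.

For $t\ge-\tau$, let $l(t)$ be the index with $(\bar y(t)/A(t),w(t+\tau))\in\mathcal K_{l(t)}$, and put $\sigma_t:=\sigma_{l(t),A(t)}$. By (14) and Lemma 4,

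$$\sigma_t:\ B\Bigl(\frac{(\bar y-\bar x)(t+\tau)}{\beta},\ \varrho A(t)\Bigr)\longrightarrow B\bigl(\bar y(t),\delta A(t)\bigr). \tag{18}$$

On bounded intervals, $t\mapsto(l(t),A(t))$ is Borel and takes finitely many values. By Lusin's theorem, applied with summable errors, there is a compact set $G\subset(-\tau,0)$ of measure at least $\tau-\delta$ on which every map $t\mapsto\sigma_{t+n\tau}$, $n\ge0$, is locally constant. Put $G^+:=\bigcup_{n\ge0}(G+n\tau)$.

Consider the nonempty closed convex set

$$\mathcal X:=\{x\in C([-\tau,\infty);H):\ |x-\bar x|\le\sqrt\delta\,A\},$$

with the topology of locally uniform convergence. We define a map $x\mapsto\hat x$ on $\mathcal X$ in three steps.

**Step 1: backward iteration.** We seek a continuous $y:G^+\to H$ with $|y-\bar y|\le\delta A$ and

$$y(t)=\sigma_t\Bigl(\frac{y(t+\tau)-x(t+\tau)}{\beta}\Bigr). \tag{19}$$

The continuous functions with $|y-\bar y|\le\delta A$ form a complete metric space under the norm $\sup|y|/A$. It is nonempty, since it contains the function obtained by evaluating $\sigma_t$ at the center of its full domain from Lemma 4.

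Take $\delta$ so small that $C(\delta+\sqrt\delta)/\beta\le\varrho$ and $C\delta/\beta\le\frac12$. By (18), the right-hand side of (19) maps this space into itself, and it is a contraction. So (19) has a unique solution. If $y,y'$ correspond to $x,x'$, iteration gives

$$\frac{|y-y'|(t)}{A(t)}\le\sum_{n\ge1}2^{-n}\,\frac{|x-x'|(t+n\tau)}{A(t+n\tau)}.$$

The quotients on the right are at most $2\sqrt\delta$. Hence $y|_G$, in the uniform norm, depends continuously on $x\in\mathcal X$.

**Step 2: extension.** Set $y(-\tau):=0$ and $y(0):=x(0)$, and extend $y|_G$ to $[-\tau,0]$ by affine interpolation across the gaps. For $t\ge0$ define

$$y(t):=x(t)+\beta F(y(t-\tau)). \tag{20}$$

Since $F(0)=0$, the function $y$ is continuous on $[-\tau,\infty)$. Since $F\circ\sigma_t=\mathrm{id}$, it agrees on $G^+$ with the solution of (19). It depends continuously on $x$. Finally, $|F(z)|\le2|z|$ and $2\beta<1$ give $|y|\le C_1A$, by induction over intervals of length $\tau$.

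**Step 3: recovering the opinions.** Let $\hat x$ solve $\beta\dot{\hat x}+\hat x=y$ with $\hat x(-\tau)=\bar x(-\tau)$. We have $|y-\bar y|\le\delta A$ on $G^+$ and $|y-\bar y|\le(C_1+C)A$ elsewhere. The complement of $G^+$ has measure at most $\delta$ in each subinterval of $[-\tau,\infty)$ of length $\tau$. As $A$ is nondecreasing,

$$|\hat x-\bar x|(t)\le\frac1\beta\int_{-\tau}^t\exp\Bigl(-\frac{t-s}{\beta}\Bigr)|y-\bar y|(s)\,ds\le C_2\delta A(t)\le\sqrt\delta\,A(t)$$

for small $\delta$.

Thus $x\mapsto\hat x$ maps $\mathcal X$ continuously into itself. Its image is relatively compact, because $|\hat x|$ and $|\dot{\hat x}|$ are bounded by a fixed multiple of $A$. The Schauder–Tychonoff theorem gives a fixed point $x$.

This function is $C^1$ on $[-\tau,\infty)$ and satisfies $y=x+\beta\dot x$. Since $\beta>0$, equation (20) becomes $\dot x(t)=F(y(t-\tau))$. If $\sqrt\delta<c$, then $\limsup|x|/A>0$, so $x$ diverges exponentially. ∎

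*Proof of Corollary 1.* The case $\lambda=0$ is Proposition 1. Otherwise $0<2\lambda\tau\le2\tau-\frac32<1$. If $a_{ij}=2/N$ and all $w_e$ equal one function $w$, then $L_w=2wI$ on $H$, so (14) reduces to (6). By (8), statement 1 of Theorem 2 fails, and so does statement 3. ∎

## 6 Asymptotic consensus – proofs of Proposition 1 and Theorem 3

### 6.1 Moderate steepness

*Proof of Proposition 1.* Let $\beta=\lambda\tau$, and let $F$ now denote the interaction field on $\mathbb R^{Nd}$ for the given $\psi$. Then $F=-\nabla V$, where

$$V(z):=\sum_{i<j}a_{ij}\int_0^{|z_i-z_j|}r\psi(r)\,dr\ge0.$$

The map $z\mapsto\psi(|z|)z$ is $\Lambda$-Lipschitz on $\mathbb R^d$. So (3) gives

$$\tfrac12|F(y)|^2\le-F(y)\cdot y,\qquad(F(y)-F(x))\cdot\dot x\le2\Lambda\beta|\dot x|^2, \tag{21}$$

where $\Lambda\beta$ and $\lambda\Lambda$ are read as $0$ if $\lambda=0$. We may assume that the mean opinion vanishes for $t\ge0$.

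Fix $T>\tau$. Put $v(t):=\dot x(t+\tau)=F(y(t))$ on $[0,T]$, and $v:=0$ elsewhere. Define

$$Sv(t):=v(t-\tau),\qquad Kv(t):=\int_{t-\tau}^tv.$$

On $[\tau,T]$ we have $\dot x=Sv$ and $x(t)=x(t+\tau)-Kv(t)$. Let $q:=4\tau/\pi^2\ge\beta$. Integrating the first inequality of (21) over $[0,T]$ gives

$$\tfrac12\|v\|^2+\tfrac12|x(T+\tau)|^2\le\langle v,(K-qS)v\rangle+(q-\beta)\langle v,Sv\rangle+C. \tag{22}$$

Here the norm and products are those of $L^2(\mathbb R)$, and $C$ is independent of $T$.

At frequency $\theta/\tau$, the real part of the symbol of $K-qS$ is $\tau\phi(\theta)$, where

$$\phi(\theta):=\frac{\sin\theta}{\theta}-\frac4{\pi^2}\cos\theta\le\frac2\pi.$$

To see the inequality, note that on $(0,\pi)$

$$\frac{\phi'(\theta)}{\sin\theta}=\frac4{\pi^2}-\frac{1-\theta\cot\theta}{\theta^2}=\frac4{\pi^2}-\sum_{k\ge1}\frac2{k^2\pi^2-\theta^2}.$$

This is decreasing and vanishes at $\pi/2$, where $\phi=2/\pi$. Replacing any other $\theta$ by the point of $[0,\pi]$ with the same cosine does not decrease $\phi$.

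By Plancherel's theorem, the first term on the right of (22) is at most $\frac{2\tau}{\pi}\|v\|^2$. For the second, (21) gives

$$\langle v,Sv\rangle=\int_\tau^TF(y)\cdot\dot x\le V(x(\tau))+2\Lambda\beta\|v\|^2.$$

With $s:=4\tau/\pi$, we arrive at

$$(1-s-\lambda\Lambda s^2)\|v\|^2+|x(T+\tau)|^2\le C.$$

The coefficient is positive, since $s(1+\lambda\Lambda)<1$. Hence $x$ is bounded and $\dot x\in L^2(0,\infty)$.

Since $2\beta\le2q<1$, the functions $\dot x$ and $y$ are bounded too. The values of $\psi$ along the solution are therefore bounded away from zero, and connectedness gives $|F(y(t))|\ge c|y(t)|$ for $t>0$. Thus $y$ and $x=y-\beta\dot x$ belong to $L^2$. Together with $\dot x\in L^2$, this implies $x(t)\to0$. ∎

### 6.2 Arbitrary steepness

In the next two lemmas, $x$ is a scalar solution of (6), with $3/2\le h\le2$ and $0<b<1/6$. The first bounds the overshoot of the extrapolated opinion.

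**Lemma 5.** *Let $I\subset[0,\infty)$ be a compact interval of length $h$. Suppose that $|x|\le1$ and $|\dot x|\le2$ on $I-h$, and let $c\ge\max_Ix$. Then $\int_I(y-c)_+\le\frac{21}2b^2$.*

*Proof.* On $I$ put $z:=c-x\ge0$ and $q(t):=(-x(t-h)-2b)_+$. Then $0\le q\le1$ and $|\dot q|\le2$. By (6), $\dot x\le q+4b$ everywhere, and $\dot x\ge0$ where $q>0$. Define

$$Q(z,q):=\frac{(bq-z)_+^2}{2q},\qquad Q(z,0):=0.$$

This function is Lipschitz on the quadrant. For $q>0$ it satisfies $\partial_zQ=-(b-z/q)_+$ and $0\le\partial_qQ\le b^2/2$. Where $q>0$ we therefore have

$$(y-c)_+\le4b^2+\bigl(b\min\{\dot x,q\}-z\bigr)_+\le4b^2+\dot x\,(b-z/q)_+\le5b^2+\frac{d}{dt}Q(z,q).$$

Where $q=0$, we have $(y-c)_+\le4b^2$, and $\frac d{dt}Q=0$ almost everywhere. Integrate over $I$, using $h\le2$ and $0\le Q\le b^2/2$. ∎

The second lemma shows that the example of Section 3 is extremal up to $O(b^2)$.

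**Lemma 6.** *Let $t\ge3h$, and suppose that $|x|\le1$ and $|\dot x|\le2$ on $[t-4h,t-h]$. If $x(t-h)\ge-2b$, then $x(t)\ge-\theta$, where $\theta:=\rho+21b^2$ and $\rho$ is given by (7).*

*Proof.* Let $I:=[t-2h,t-h]$, let $s^*$ maximize $x$ on $I$, and put $c:=x(s^*)_+$. On $I$ define

$$u:=-\dot x,\qquad g(s):=(y(s-h)-1)_+,\qquad\mu:=c-(x-b)_+\in[0,1].$$

By (6), $u\le1+g$. We claim that

$$y_+\le c-u\mu+(y-c)_++g.$$

For $u\le0$ this is clear. For $0\le u\le1$, convexity gives $(x-bu)_+\le(1-u)x_++u(x-b)_+\le c-u\mu$. For $u>1$, we have $y_+\le c-\mu\le c-u\mu+g$.

Integrate the claim over $[s^*,t-h]$, and use $y_+\le c+(y-c)_+$ on the rest of $I$. Lemma 5, applied on $I$ and on $I-h$, bounds the integral of $(y-c)_++g$ by $21b^2$. Since $c\,x(s^*)=c^2$,

$$\int_Iy_+\le ch+c\,x(t-h)-c^2+\tfrac12(c-b)^2+21b^2.$$

Consequently

$$-x(t)\le-x(t-h)+\int_Iy_+\le2b(1-c)+ch-c^2+\tfrac12(c-b)^2+21b^2.$$

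The derivative of the right-hand side in $c$ is $h-c-3b$, which is positive on $[0,1]$. Its value at $c=1$ is $\theta$. ∎

*Proof of Theorem 3.* Proposition 1 gives $\tau_*(0)\ge\pi/4$. For $\tau=\pi/4$, $\lambda=0$ and $\psi\equiv1$, the difference $x_1-x_2=\cos2t$ along a fixed direction is a solution. Hence $\tau_*(0)=\pi/4$. The upper bound for $0<\lambda\le1/50$ follows from (8) and Theorem 2, applied at $\tau=3/(4(1-\lambda))$.

For the lower bound, take $h=\frac32(1+\lambda)-50\lambda^2\in[1.5,1.53]$ and $b=\lambda h$. Then

$$h-b\le\tfrac32-50.5\lambda^2,\qquad21.5\,b^2\le50.4\lambda^2,$$

so $\theta=h-b-\frac12+21.5b^2<1$.

Let $x$ be a coordinate of a solution of (5). It solves (6), with $w(t)$ the value of $\psi$ at the perceived distance. Suppose that $t\ge3h$ and that $|x|\le M$, $|\dot x|\le2M$ on $[t-4h,t-h]$. If $x(t)<-\theta M$, Lemma 6 applied to $x/M$ gives $x(t-h)<-2bM$. Then $y(t-h)<0$ and $\dot x(t)\ge0$. The same applies to $-x$. Under these bounds, therefore,

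$$|x|\text{ is nonincreasing while }|x|>\theta M. \tag{23}$$

Choose $M$ so that the two bounds hold on $[-h,3h]$. By (23) and $|\dot x(t)|\le|y(t-h)|\le(1+2b)M$, they propagate over successive intervals of length $h$. All coordinates and their derivatives are thus bounded, and $w$ is bounded away from zero.

Suppose that $M_\infty:=\limsup|x|>0$. By (6), $\limsup|\dot x|\le M_\infty/(1-b)$. Choose $M>M_\infty$ with $\max\{\theta,2b\}M<M_\infty$. Then (23) holds for all large times.

If $|x|$ fell to $\theta M$ at such a time, it would never exceed that level again, contradicting the choice of $M$. So $x$ is eventually monotone and tends to $\pm M_\infty$. But then $y$ eventually has a fixed sign, and $\liminf|y|\ge M_\infty-2bM>0$. Since $w$ is bounded away from zero, (6) makes $x$ unbounded, a contradiction. Hence every coordinate tends to zero. ∎
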